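# Approximate k-Link Shortest Paths in Weighted Subdivisions Without Extra Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider paths with at most k links between two vertices of a weighted n-vertex triangulation of a convex polygon. The best previous algorithm that comes within a factor 1+ε of the optimal weighted length may use 2k−1 links. We remove the excess. For L-bit integer coordinates and positive L-bit integer weights, we compute a (1+ε)-approximation with at most k links, in time polynomial in n, k, L and 1/ε. Zero weights can be admitted at the price of an exponentially small additive error. A second algorithm accepts real coordinates and arbitrary weights in [0,∞]. For any fixed β>0, it finds a (1+ε)-approximation with at most (1+β)k links. Its number of operations, on a real RAM with root extraction, is polynomial in n, k and 1/ε alone.

## 1 Introduction

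In a weighted subdivision, every face has a weight, and a path pays that weight for each unit of length it travels in the face. The k-link shortest path problem asks for a cheapest path from a source to a target that consists of at most k line segments. It models route planning for a vehicle or an instrument that can turn only a few times.

The bound k is hard to respect when approximating. A link that threads a narrow gap cannot be moved to a nearby sample point without a large change in cost. Earlier algorithms therefore join well-placed links by short connecting links. In this paper we show that no connecting links are needed.

**Related Work.** Daescu, Mitchell, Ntafos, Palmer and Yap [5] gave (1+ε)-approximations with 5k−2 links and with 14k links. Their running times depend on a number of Steiner points that varies with the geometry of the subdivision. The same authors later reduced the number of links to 2k−1 [6, 7], which is the best published bound we know. In an unweighted simple polygon, Mitchell, Piatko and Arkin [11] obtain a (1+ε)-approximation with k links. Kostitsyna, Löffler, Polishchuk and Staals [9] prove that minimizing the number of links in a polygon with holes is NP-hard if all turns must lie on the boundary. They also give an approximation scheme for that number.

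When the number of links is unrestricted, Mitchell and Papadimitriou [10] achieve a running time that depends logarithmically on the coordinates and weights. Later algorithms offer other trade-offs among n, ε, the weights and the geometry [1, 3, 4, 12].

We borrow several ideas. Geometric spacing of sample points comes from [1, 12], and sliding a turn in its cheaper direction comes from Lemma 1 of [5]. Trimming the states of a dynamic program goes back to Ibarra and Kim [8]. Our second algorithm spends a few extra links per block of links, as in [9], and samples only a neighborhood whose size is set by an estimate of the optimum, as in [4].

**Our Results.** Let OPT be the least weighted length of a k-link path between two given vertices.

1. For finite weights, any set of possible turn points can be replaced by a few *representatives*. A path to the target that starts in the set, with a sufficiently generic first link, is matched by a path from a representative. The new path has no more links and nearly the same cost (Theorem 1).
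2. For L-bit integer coordinates and positive L-bit integer weights, we compute a path with **at most k links** and weighted length at most (1+ε)OPT. The bit complexity is polynomial in n, k, L and 1/ε, so the weight ratio and the shapes of the faces enter only through their logarithms. If zero weights occur, there is also an additive error ζ, and the time is polynomial in log(1/ζ) (Theorem 2).
3. For real coordinates and weights in [0,∞], we compute a path with **at most (1+β)k links** and weighted length at most (1+ε)OPT. This takes (nk/ε)^{O(1/β)} operations on a real RAM with root extraction, whatever the weights and the geometry (Theorem 3).

Our paths, like optimal ones, may turn inside faces. The polynomials have high degree, and we make no claim of practical speed.

**Preliminaries.** Let R be a triangulation of a convex polygon Ω, with n vertices that include the source s and the target t ≠ s. We do not assume general position. Faces are closed, and a face T has weight w_T ≥ 0. Let w(z) be the least weight of a face containing z. A path π in Ω has Euclidean length |π| and weighted length, or *cost*, ‖π‖ = ∫_π w. Its part from a to b is π[a,b].

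A *j-link path* has at most j links; we add or delete links of length zero as convenient. Since w is lower semicontinuous, a cheapest j-link path between two points exists. A *piece* of a path is the intersection of one link with an open face or an open edge. The letter c stands for sufficiently small positive absolute constants, and the constants in O(·) are absolute.

We use the following facts from real algebraic geometry [2], for S ≥ 2 polynomials of bounded degree in d variables.

- **(A1)** There are S^{O(d)} realizable sign vectors. They can be listed in S^{O(d)} arithmetic operations, each with a sample point of algebraic degree 2^{O(d)}. Within the same bound one can project a union of sign classes to one coordinate.
- **(A2)** For fixed d and rational coefficients, one can decide a first-order formula in these polynomials, and find an algebraic point satisfying it if there is one, in polynomial bit complexity.

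The cost of a piece is a semialgebraic function, of bounded complexity, of the endpoints of its link. So these facts apply to comparisons of piece costs with given thresholds.

## 2 Approximating with k Links

We begin by showing that, away from its vertices, a subdivision behaves like a stack of parallel layers. This first lemma allows infinite weights.

**Lemma 1.** *Suppose that no vertex is at distance less than r from a point z. Let B be the open disk of radius κr about z, where κ ≤ c/n. Suppose that some edge meets B, and take it to be horizontal. Then there is a continuous, piecewise smooth function λ on B with the following properties.*

*(a) The gradient of λ is within O(κ) of the upward unit vector. The level sets of λ are chords of slope O(κ), and they include the edges. The set B∩Ω is a union of level sets, and on it w = W(λ) for some function W.*

*(b) Let I(a,b) be the integral of W over the interval between λ(a) and λ(b). Every path in B∩Ω from a to b costs at least (1−O(κ))I(a,b). If ab makes an angle O(κ) with the vertical, then ‖ab‖ ≤ (1+O(κ))I(a,b).*

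*(c) If ab and a′b′ are nondegenerate segments in B∩Ω with λ(a)=λ(a′) and λ(b)=λ(b′), then ‖a′b′‖/|a′b′| = (1+O(nκ))‖ab‖/|ab|.*

*Proof.* The edges that meet B span the disk of radius r and do not cross inside it. Hence they all have slope O(κ). Two sides of a face that both meet B make an angle O(κ) at their common vertex, so no face has three such sides. The edges therefore cut B into a stack of layers. Each layer is bounded either by one edge, or by two edges with a common endpoint v. By convexity, a layer outside Ω is of the first kind.

In a layer of the first kind, let λ be the distance from the line of the edge. In a layer of the second kind, let λ be |zv| times the polar angle about v. Choose the signs so that λ increases upward, and add constants to make it continuous. Since |qv| = (1+O(κ))|zv| for all q∈B, we obtain (a). Part (b) follows by integration.

Now move at unit speed along a line g. In a layer of the first kind, the derivative of λ is constant. In a layer of the second kind, it has constant sign and absolute value |zv|·dist(v,g)/|qv|² at the point q. On an edge, both one-sided gradients are normal to the edge and have length 1+O(κ). So the derivative changes by a factor 1+O(κ) per layer, and by 1+O(nκ) in all. Up to that factor, ‖ab‖/|ab| is the mean of W between λ(a) and λ(b). If λ(a)=λ(b), it equals W(λ(a)). This proves (c). □

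For the rest of this section all weights are finite. Fix 0<η ≤ c/n² and γ>0.

The *reference lines* are the lines supporting the edges, together with the horizontal and vertical lines through the vertices. A point of Ω is *clear* if it is at distance at least γ from every reference line. Its *type* records, for each reference line, the side on which it lies and the value ⌊log_{1+η}(distance)⌋.

A directed line is *clear* if it is at distance at least γ from every vertex. Its *type* records the same data for each vertex. A link px with p ≠ x is *clear* if p, x and its line are clear.

A clear link px is *crossing* if p and x lie in different faces. In that case its line enters the face of x through an edge e and leaves it through an edge e′. Let v be their common endpoint. A *spoke* is a ray from v in the angle between e and e′. The ratio σ(q) of the distances from q to the lines of e and e′ is constant on each spoke. The *type* of a crossing link consists of

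- the type of p and the type of the line,
- the face of x, and
- the integer a = ⌊log_{1+η} σ(x)⌋.

Thus x lies between the spokes S₀ and S₁ on which σ equals (1+η)^a and (1+η)^{a+1}.

For X ⊆ Ω we choose a set Y(X) of *representatives* in the closure of X, by two rules.

- **(R1)** For each type of clear point occurring in X, let K be the closure of the set of points of X of that type. For each side of the face containing K, take a first and a last point of K in the direction parallel to that side.
- **(R2)** For each type of crossing link that occurs with its start in X, let 𝒞 be the closure of the set of such links. For each of S₀ and S₁, take a link of 𝒞 whose line meets the spoke farthest from v, and one whose line meets it nearest to v. Put the starting points of these four links in Y(X).

Rule (R1) deals with links that stay in one face.

**Lemma 2.** *Let K be as in (R1), lying in a face T, and let z be in the convex hull of K. Let π be a j-link path from z to t whose first link lies in T. Then one of the points chosen from K has a j-link path to t of cost at most (1+O(√η))‖π‖.*

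*Proof.* Put κ=√η, and let r be the distance from z to the nearest vertex. For p∈K, the distances of p and z from any reference line agree within a factor 1+η. Applied to the two axis-parallel lines through the nearest vertex, this gives |pz| ≤ ηr.

Let e be the side of T nearest to z, and let h be its distance from z. Since π reaches the boundary of T, we have w_T h ≤ ‖π‖. Rotate the picture so that e is horizontal. Let p′ and p″ be the chosen leftmost and rightmost points of K, and let Δ ≤ 2ηr be their horizontal distance. Their heights differ from that of z by at most ηh.

It suffices to find p∈{p′,p″} and a point y on π such that

‖py‖ ≤ (1+O(κ))‖π[z,y]‖ + O(κ)w_T h.  (1)

Indeed, if y comes after the first link zx of π, then py followed by π[y,t] has at most j links. If y lies on zx, we use the single link px in place of py and yx. This costs no more, because all three segments run through the interior of T.

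If Δ ≤ κh, then y=z satisfies (1). Otherwise, consider the rectangle bounded by the vertical lines through p′ and p″ and by the horizontal lines at distance Δ/κ from z. It contains z, p′ and p″, it meets e, and it lies within distance 4κr of z. So Lemma 1 applies to a disk containing it.

Let y be the first point of π on the boundary of the rectangle. If y is on a vertical side, let p be the one of p′, p″ on that side. Otherwise let p=p′. In both cases py is a point or makes an angle O(κ) with the vertical. Lemma 1(b) gives

‖py‖ ≤ (1+O(κ))(I(p,z) + ‖π[z,y]‖).

Integrating vertically from e shows that λ(p)−λ(e) and λ(z)−λ(e) have the same sign and absolute value (1+O(κ))h. Both points lie in T, so I(p,z) = O(κ)w_T h. This proves (1). □

Next, fix a crossing link px with p∈X. Let ℓ be its line and let 𝒞 be its set in (R2). All lines of 𝒞 have the same vertices on their left. So after leaving the face of p, they cross the same edges e₁,…,e_m in the same order, with e_m on the boundary of Ω. Put y_i = ℓ∩e_i. For i<m, let T_i be the face between e_i and e_{i+1}, and let v_i be the common endpoint of these edges. The spokes of T_i issue from v_i.

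In each T_i, take the convex hull of the chords cut by the lines of 𝒞. The union Γ of these hulls is the *corridor*. It contains no vertex and meets no edge other than the e_i. For q∈Γ, let P(q) be the point where the spoke through q meets ℓ, and put

φ(q) = ‖pP(q)‖.

The map P sends Γ∩e_i to y_i, so it is continuous. Note that φ(x)=‖px‖.

**Lemma 3.** *Let a point q move at unit speed.*

*(a) If q moves forward in Γ along the line of a link p′x′∈𝒞, then P(q) moves forward at speed 1+O(η), and ‖p′q‖ = (1+O(η))φ(q).*

*(b) Every directed segment in Γ has a real number ρ, its rate, such that the signed speed of P(q) is (1+O(nη))ρ all along the segment. Consequently φ(b)−φ(a) = (1+O(nη))ρ‖ab‖ for every subsegment ab with the same direction.*

*Proof.* Write d_g(u) for the distance from a vertex u to a line g. If g crosses an edge uv at a point q and at an angle ψ, then

d_g(u) = |uq| sin ψ,  sin ψ = (d_g(u)+d_g(v))/|uv|.  (2)

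Hence, for the lines of 𝒞 and a fixed edge e_i=uv, each of sin ψ, |uq| and |vq| varies by a factor 1+O(η) only. On Γ∩T_i, the ratio |v_i q|/|v_i P(q)| is an affine function of q. It is 1+O(η) at the ends of all the chords, and so it is 1+O(η) throughout.

Let q move along a line g within Γ∩T_i. The points q and P(q) have the same angular speed about v_i. Therefore the speed of P(q) is

(d_g(v_i)/d_ℓ(v_i)) · (|v_i P(q)|/|v_i q|)² = (1+O(η)) d_g(v_i)/d_ℓ(v_i).  (3)

For a line of 𝒞 this is 1+O(η). The part of such a line from p′ to e₁ has length dist(p′, line of e₁)/sin ψ, which is (1+O(η))|py₁|. Since w(P(q))=w(q), part (a) follows.

For (b), suppose that the segment crosses e_i. By (2), for either endpoint u of e_i, the quotient d_g(u)/d_ℓ(u) is 1+O(η) times the quotient of the sines at which g and ℓ cross e_i. So (3) changes by a factor 1+O(η) from one face to the next, and the direction in which P moves is preserved. There are O(n) crossings. A segment on a spoke crosses no edge and has rate 0. □

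A link of rate greater than 1 advances along the corridor more cheaply than ℓ does, up to the small error. By Lemma 3(b), it does so in every face it visits, whatever the weights are. This lets us slide a turn until it reaches a representative line.

**Theorem 1.** *Let the weights be finite, let η ≤ c/n², and let X ⊆ Ω. If π is a j-link path from a point of X to t whose first link is clear, then some point of Y(X) has a j-link path to t of cost at most (1+O(√η))‖π‖.*

*Proof.* Let px be the first link, and let π₁ = π[x,t], which has at most j−1 links. If px is not crossing, apply Lemma 2. Otherwise use the notation above, with x∈T_i. Rule (R2) chose two *outer* lines, farthest from v_i on S₀ and S₁, and two *inner* lines. Note that nη = O(√η).

*Case 1: on its spoke, x is strictly farther from v_i than both outer lines, or strictly nearer than both inner lines.* The two possibilities are treated alike, so consider the first. Let ℓ₀ and ℓ₁ be the outer lines for S₀ and S₁.

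The line ℓ₀ is at least as far out as ℓ on S₀. So it meets ℓ at a point u₀ between S₀ and x. Likewise, ℓ₁ meets ℓ at a point u₁ between x and S₁. By their extremality, ℓ₀ and ℓ₁ have a common point u between S₀ and S₁. Since x lies on u₀u₁, the line of the first link of π₁ meets u₀u ∪ uu₁, say at y.

We claim that the triangle u₀uu₁ is small. At the point a fraction θ of the way from y_i to y_{i+1}, the value of σ is proportional to θ/(1−θ). So θ grows by a factor at most 1+η from S₀ to S₁, and the part of ℓ between these spokes has length at most η|y_i x|. By Lemma 3(a), the corresponding parts of ℓ₀ and ℓ₁ have length O(η)|y_i x|. The triangle lies in the interior of T_i. Hence ‖xy‖ = O(η)‖px‖ and φ(y) ≤ (1+η)‖px‖.

Start at the representative whose line contains y, go to y, and then go straight to the end of the first link of π₁. Continue along π₁. This path has at most j links, and its cost is at most (1+O(η))φ(y) + ‖yx‖ + ‖π₁‖ = (1+O(η))‖π‖.

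*Case 2: on its spoke, x lies between two chosen lines ℓ′ and ℓ″.* Let p′ and p″ be the corresponding representatives. Let H ⊆ Γ be the closed set of points that lie between ℓ′ and ℓ″ on their spokes. Its boundary relative to Ω is contained in

Z = H ∩ (ℓ′ ∪ ℓ″ ∪ e₁).

Since t∉H, the path π₁ meets Z. Let π₀ ⊆ H be its part up to the first such point. To each link of π₀ assign the rate of the maximal segment of Γ containing it. We construct a point y∈Z and a (j−1)-link path π′ from y to t such that

φ(y) + ‖π′‖ ≤ (1+O(nη))(φ(x) + ‖π₁‖) = (1+O(nη))‖π‖.  (4)

Suppose first that all the rates are at most 1. Let y be the end of π₀, and let π′=π₁[y,t]. Lemma 3(b) gives φ(y) ≤ φ(x)+(1+O(nη))‖π₀‖, and (4) follows.

Otherwise, let q be the start of the first link of π₀ with rate greater than 1. As before,

φ(q) ≤ φ(x) + (1+O(nη))‖π₁[x,q]‖.

Extend this link backward from q until it first meets Z, at a point y. Along the extension, P moves strictly backward. So the extension cannot leave Ω through e_m, and y exists. Let π′ be yq followed by π₁[q,t]. The extension adds no link. Lemma 3(b) gives ‖yq‖ ≤ (1+O(nη))(φ(q)−φ(y)), and again (4) follows.

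If y lies on ℓ′ or ℓ″, put the link p′y or p″y in front of π′. Lemma 3(a) and (4) give the result.

Otherwise y is a convex combination of ℓ′∩e₁ and ℓ″∩e₁. Let z be the same convex combination of p′ and p″. The link zy lies in the face of p. By convexity of length and Lemma 3(a), ‖zy‖ ≤ (1+O(η))φ(y). Both p′ and p″ belong to the set K of (R1) for the type of p. So Lemma 2 applies to the j-link path formed by zy and π′, and this completes the proof. □

**An approximation using representatives.** Assume now that all coordinates and weights are integers in [0,2^L], with L ≥ 1, and put D=2^{L+2}. To use Theorem 1 we must make links clear and keep coordinates short. Both require moving turn points, which is unsafe for a link that runs along an edge. We therefore let the cheaper faces expand slightly as the algorithm proceeds, and undo the expansion at the end.

For 0 ≤ r ≤ 1, put Ω_r = Ω+[−r,r]². Let w_r(z) be the least w_T such that z∈T+[−r,r]², and write ‖·‖_r for the resulting cost. It does not increase with r. Overlay the expanded faces and triangulate, keeping t as a vertex. This gives a weighted triangulation R_r of Ω_r with weight function w_r. Let N=O(n²) bound its total number of vertices, edges and faces. The diameter of Ω_r and all weights are at most D.

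Since w_{r+μ}(z′) ≤ w_r(z) whenever |zz′| ≤ μ, we have

‖a′b′‖_{r+μ} ≤ ‖ab‖_r + 2μD  whenever |aa′|, |bb′| ≤ μ.  (5)

**Lemma 4.** *Let 0<μ ≤ r ≤ 1 and γ = cμ²/(N²D). Any p,x∈Ω_{r−μ} can be moved by at most μ each so that px becomes a clear link of R_r.*

*Proof.* A disk of radius μ cannot be covered by O(N) strips of width cμ/N, by comparison of areas. So we can move p to distance at least γ₁=Θ(μ/N) from all reference lines, and hence from all vertices.

The lines through p that pass within γ of a given vertex fill a double wedge of angle O(γ/γ₁). Within Ω_r, this wedge lies in a strip of width O(Dγ/γ₁). The same area argument lets x avoid these strips, as well as the strips of width 2γ about the reference lines. □

**Lemma 5.** *For every rational ζ∈(0,1) there is an r₀>0, with log(1/r₀) = O(kn(L+log(kn/ζ))), such that the following holds. Given a rational r with 0<r ≤ r₀ and a k-link s–t path π in Ω_r with rational turn points, one can compute in polynomial time a k-link s–t path in Ω of cost at most ‖π‖_r+ζ.*

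*Proof.* Consider the at most 3n lines that support the edges of R. The following quantities are either zero or at least 2^{−O(L)}:

- the distance between two parallel lines,
- the sine of the angle between two lines, and
- the distance from an intersection point of two lines to a third.

So there is an integer A=2^{O(L)} with this property: if θ ≤ 1/A, then the lines within distance θ of any point z have a common point within distance Aθ of z.

Put G = 14knAD²/ζ and r₀ = G^{−3n(k+1)−1}/2. There are at most 3n(k+1) distances between the vertices of π and the lines. So for some θ=2rG^i, with 0 ≤ i ≤ 3n(k+1), none of them lies in (θ,Gθ]. Note that 2r ≤ θ ≤ 1/G.

Call a line *near* a vertex z of π if its distance from z is at most θ. Move z to the closest point z\* that lies on all its near lines, leaving z in place if there are none. The points s and t do not move.

Consider a link ab. For τ∈[0,1], let q and q\* be the points with parameter τ on ab and on a\*b\*. Then |qq\*| ≤ Aθ. There is a face T of weight w_r(q) that contains a point q° with |qq°| ≤ θ.

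A line that is near both a and b contains q\*. For any other line, the signed distance of q is an affine function of τ whose absolute value exceeds Gθ at one end of [0,1]. So its absolute value exceeds Aθ outside a set of τ of measure at most 4A/G. Outside that set, q° and q\* lie strictly on the same side of the line.

Thus, outside a set of τ of measure at most 12nA/G, the point q\* lies in each of the three closed half-planes defining T. For these τ we have w(q\*) ≤ w_r(q). The same reasoning applies without exception at the vertices of π, so the new path lies in Ω by convexity. Finally,

‖a\*b\*‖ ≤ ‖ab‖_r + 2AθD + 12nAD²/G ≤ ‖ab‖_r + ζ/k. □

We can now describe the algorithm. The case k=1 is trivial, so let k ≥ 2. Take η to be the reciprocal of an integer, with η=Θ((cε/(kN))²). Let μ be a small power of 1/2, to be fixed below, and take γ from Lemma 4.

The *ladder* is the set of numbers μ(1+η)^a for integers a ≥ 0. The *estimate* est(π) of a k-link path in R_r is obtained by rounding the cost of each piece up to the ladder and summing. Thus

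‖π‖_r ≤ est(π) ≤ (1+η)‖π‖_r + kNμ.  (6)

We use the ladder only up to its first value above 2kD²+kN, which exceeds every estimate.

The algorithm builds sets Π_i of paths that start at s and have i links. The set Π₀ holds the trivial path. Stage i works in R_r with r=(2i+1)μ. For 0 ≤ i ≤ k−3, it does the following for each ladder value C.

1. Let X_C be the set of points p∈Ω_r such that est(αp) ≤ C for some α∈Π_i. Here αp is α extended by a link to p.
2. Compute Y(X_C).
3. For each y∈Y(X_C), choose α∈Π_i such that y is in the closure of {p : est(αp) ≤ C}. Round y to a nearest point ŷ of the grid (μ/2)ℤ², and put αŷ in Π_{i+1}.

Stage k−2 minimizes est(αpt) over α∈Π_{k−2} and p∈Ω_r, and rounds p to the grid. It then applies Lemma 5 with radius 2kμ.

**Theorem 2.** *Let R be an n-vertex triangulation of a convex polygon, whose coordinates and weights are integers in [0,2^L], and let s and t be vertices. Given k and rational ε,ζ∈(0,1), one can compute an s–t path with at most k links and cost at most (1+ε)OPT+ζ. The bit complexity is polynomial in n, k, L, 1/ε and log(1/ζ). If all weights are positive, one obtains cost at most (1+ε)OPT in time polynomial in n, k, L and 1/ε.*

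*Proof.* Let U_i be the least value of ‖·‖_{2iμ} over s–t paths formed by a member of Π_i and k−i further links. Then U₀=OPT.

Let i ≤ k−3 and r=(2i+1)μ, and take a path attaining U_i. Say that it begins with α∈Π_i and that its next two turn points are p and x. Make px clear by Lemma 4. By (5), the cost of the resulting path in R_r is at most U_i+6μD. Let π be its part from p to t, and let C be the least ladder value that is at least est(αp). Then p∈X_C, and by (6),

C ≤ (1+η)²‖αp‖_r + O(kNμ).

Apply Theorem 1 in R_r. It gives a point y∈Y(X_C) and a (k−i−1)-link path from y to t of cost at most (1+O(√η))‖π‖_r. Let α′ŷ be the path stored for y in step 3. The point ŷ is within μ of y, and also within μ of some point p′ with est(α′p′) ≤ C. Applying (5) separately to the links before and after ŷ gives

U_{i+1} ≤ (1+O(√η))U_i + O(kNDμ).

By (5) and (6), the minimization and rounding in the last stage lose no more than this. Since k√η = O(cε), the path passed to Lemma 5 has k links and ‖·‖_{2kμ}-cost at most (1+ε)OPT+O(k²NDμ).

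Apply Lemma 5 with ζ/2. Choose μ so that 2kμ ≤ r₀ and the term O(k²NDμ) is at most ζ/2. This gives the stated cost, and both log(1/μ) and log(1/γ) are polynomially bounded.

It remains to bound the time. The ladder has polynomially many values, each of polynomial bit length. The distances and ratios recorded in a type lie between γ/D and D/γ. So types are determined by the signs of polynomially many polynomials of bounded degree in the four coordinates of a link. By (A1), there are polynomially many types. Each contributes at most six representatives per ladder value. Hence |Π_{i+1}| has a polynomial bound that does not involve |Π_i|. All stored turn points lie on one grid, so bit lengths do not grow from stage to stage either.

For fixed α, the functions est(αp) and est(αpt) are constant on the sign classes of polynomially many polynomials of bounded degree in p. This gives a description of X_C of polynomial size, and it also solves the minimization in the last stage. Each closure and each extremal choice in (R1), (R2) and step 3 is described by a first-order formula of polynomial size with a bounded number of variables. So (A2) carries out every step in polynomial time.

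If all weights are positive, then OPT ≥ |st| ≥ 1. Running the algorithm with ε/2 and ζ=ε/2 gives the last claim. □

## 3 Arbitrary Weights: A Portal Approach

We now allow real coordinates and weights in [0,∞], so that faces may be free or impassable. With a small fraction of extra links, the dependence on L disappears. The plan is to route the path through a small set of *portals* after every few links.

For each face T of finite weight and each vertex v, call the point of T nearest to v an *anchor* of T. There are O(n²) anchors. A turn of an optimal path may be very far, in weighted length, from all of them. The next lemma repairs this with three extra links.

**Lemma 6.** *Let 0<ξ<1, and let π be a j-link path from p to t of positive length and finite cost. There are a point y and a (j+2)-link path π′ from y to t such that*

‖py‖ + ‖π′‖ ≤ (1+O(ξ))‖π‖.

*Moreover, y lies in a face T that has an anchor a with w_T|ya| = O(n/ξ²)‖π‖.*

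*Proof.* If p is a vertex, it is an anchor, and we take y=p. Otherwise let v be a vertex nearest to p, and put r=|pv| and κ=cξ/n. Let B be the open disk of radius κr about p. Let π₀ be the part of π up to its first point at distance κr/10 from p. Let ω be the least value of w on π₀, attained at a point q. Then ωκr/10 ≤ ‖π‖.

Call a point *light* if its weight is at most ω/ξ. Every light point y∈B has the last property in the lemma. To see this, take a face T containing y with w_T=w(y), and let a be the point of T nearest to v. Then |ya| ≤ 2|yv| ≤ 4r, so w_T|ya| ≤ 40‖π‖/(κξ).

If p is light, take y=p and π′=π. Otherwise w(p) ≠ w(q), so an edge meets B and Lemma 1 applies. The light points form a closed set. Let y₀ be the first of them on π₀; it comes no later than q. Let d be the horizontal displacement from p to y₀. All weights before y₀ exceed ω/ξ, so ω|d| ≤ ξ‖π‖.

For z∈π₀, let F(z) be the point obtained by sliding z along its level set of λ through the horizontal displacement −d. Since |d| ≤ κr/10, this point lies in B∩Ω. In the coordinates given by the abscissa and λ, the map F is a translation. By Lemma 1(a), it therefore changes distances by a factor 1+O(κ).

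Put y=F(y₀). This point is light and lies on the vertical line through p. Lemma 1(b) gives ‖py‖ ≤ (1+O(κ))‖π[p,y₀]‖. The path π′ has three parts.

- It first joins the images under F of the successive vertices of π[y₀,q]. By Lemma 1(c), this costs at most (1+O(nκ))‖π[y₀,q]‖.
- It then goes from F(q) to q along their level set. This costs at most 2ω|d| ≤ 2ξ‖π‖.
- It ends with π[q,t].

Splitting π at q adds at most one link, and the middle part adds one more. □

Fix β∈(0,1] and put m=2+⌈5/β⌉.

**Lemma 7.** *If OPT is finite, there is an s–t path of cost at most (1+ε/4)OPT, with J ≤ βk/5 marked points, that has the following properties.*

*(a) The marked points cut it into parts of at most m+1 links each, with at most k+3J links in total.*

*(b) Every marked point y lies in a face T that has an anchor a with w_T|ya| ≤ M·OPT, where M=O(nk²/ε²).*

*Proof.* Start with an optimal path, and let ξ=cε/k. The *tail* is the part after the last marked point; initially it is the whole path. While the tail has more than m links of positive length, apply Lemma 6 from the end p of its m-th link. Replace the rest of the path by py and π′, and mark y.

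Each round adds at most three links to the path and shortens the tail by at least m−2 links. So there are at most k/(m−2) ≤ βk/5 rounds. Throughout, the cost is at most (1+O(ξ))^k OPT ≤ (1+ε/4)OPT. Part (b) now follows from Lemma 6. □

**Theorem 3.** *Let R be an n-vertex triangulation of a convex polygon, with real coordinates and weights in [0,∞]. Let s and t be vertices for which OPT is finite. Given ε,β∈(0,1], one can compute an s–t path with at most (1+β)k links and cost at most (1+ε)OPT. This takes (nk/ε)^{O(1/β)} operations on a real RAM that can extract the real roots of polynomials of degree 2^{O(1/β)}.*

*Proof.* We use the following search twice. Take a finite set of portals that contains s and t. For each pair of portals and each h ≤ min(m+3, 2k), compute an h-link *connection* between them. Dynamic programming over the current portal and the number of links used then finds the cheapest s–t concatenation of connections with at most (1+β)k links.

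To analyze a search, take the path of Lemma 7. At each marked point, insert a detour to a portal in its face T and back. This *comparison path* has at most k+5J ≤ (1+β)k links, and at most m+3 links between consecutive portals.

*A coarse search.* Let the portals be the anchors, which include s and t. The comparison path has cost O(kM)·OPT.

For each connection, consider the values V for which some h-link path between the two portals has all its pieces of cost at most V. Pieces of infinite weight must have length zero. By (A1) we find the infimum V₀ of these values, and we omit the connection if there are none. The value 2V₀ is feasible. For V₀=0, this holds because a cheapest h-link path exists.

Using (A1), take a path for the value 2V₀. It has O(hn) pieces, so its cost is within a factor O(kn) of the cheapest h-link connection. The search therefore returns a path of cost U ≤ Q·OPT, for a known Q=O(nk²M).

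If U ≤ OPT, this path already meets the guarantee, and if U=0 we stop. If U>OPT, one of the values C=U/2^i, for 0 ≤ i ≤ ⌈log₂Q⌉, satisfies OPT ≤ C ≤ 2·OPT. We run the next search for each of these values, and return the cheapest path found in any search.

*A fine search.* Put δ=cεC/k. For each face T with 0<w_T<∞ and each anchor a of T, cover the disk of radius MC/w_T about a by a square grid of spacing δ/w_T. Replace each grid point by its nearest point in T. These points and the anchors are the portals. There are O(n²(kM/ε)²) of them.

Suppose that OPT ≤ C ≤ 2·OPT. Nearest-point projection onto T does not increase distances. So by Lemma 7(b), each marked point y has a portal z∈T with w_T|yz| ≤ δ. If w_T=0, the anchor itself serves. The comparison path thus costs at most (1+ε/4)OPT+2kδ, which is at most 2C.

For each connection, allow only pieces of cost at most 2C, and round their costs up to multiples of δ/n. The rounded total is determined by the signs of (nk/ε)^{O(1)} polynomials of bounded degree in O(m) variables. We minimize it by (A1). Each link has O(n) pieces, so rounding loses O(δ) per link. The search therefore returns a path of cost at most

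(1+ε/4)OPT + O(kδ) ≤ (1+ε)OPT.

Altogether we compute (nk/ε)^{O(1)} connections, each in (nk/ε)^{O(m)} operations. □
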